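# A Sharp $\sqrt{n\log n}$ Law for Stochastic Control with a Distributionally Robust Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cyber-physical system should perform well in normal operation and also limit the damage from an attack. We study a finite system whose nominal expected cost over $n$ steps is minimized subject to one bound on a worst-case expected penalty. Strategies may use memory and randomization, and the attacker is adaptive. Each state-action pair has its own ambiguity set, which contains the nominal distribution and may be any polytope or any compact set with fixed support. No ergodicity is assumed. We prove that the achievable cost-penalty pairs lie within $O(\sqrt{n\log n})$ of $n$ times the solution of a horizon-free dynamic program, and that a four-state system attains this order. When the operating states are safely connected, the dynamic program reduces to a linear program. For two constraints with different ambiguity sets, we show that no convergence exponent independent of the number of states exists.

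## I. Introduction

The controller of a cyber-physical system (CPS) rarely knows whether it is under attack. Venkatesh, Dave, Faros and Malikopoulos [1], building on [2], proposed to minimize the cost under the nominal model while bounding the expected penalty under the worst attack. Their dynamic program (DP) carries the remaining penalty bound as an additional state and is solved for one horizon at a time. It does not say what the constraint costs over a long mission, which features of the ambiguity set determine that cost, or what a good controller looks like.

Each half of this problem has a long-horizon theory. Constrained Markov decision processes (MDPs) reduce to linear programs over stationary frequencies [3], [4]. Unconstrained robust MDPs [5] have an average-reward theory without ergodicity assumptions [6], [7]. The combination behaves differently: Markov strategies can be suboptimal [8], and policy optimization is NP-hard [9]. Moreover, an attacker can imitate the nominal model for most of a mission and then cause an irreversible failure. The order in which actions are used therefore matters, as well as their frequencies.

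The closest long-run result is the beyond-worst-case synthesis of Bruyère, Filiot, Randour and Raskin [10]. They optimize an expected mean payoff subject to a mean-payoff guarantee on every infinite play. Such a guarantee ignores finite prefixes, whereas the damage in [1] depends on the time that remains. Multiple-environment MDPs [11] treat fixed alternative models, and not an adaptive attacker. The problem is also related to games with incomplete information. There, an $O(\sqrt n)$ total error is classical when actions are observed and there is no physical state [12], and a limit value exists for absorbing games [13]. We know of no earlier sharp error bound for the problem of [1] with general dynamics.

Our contributions, under the model and Assumption 1 of Section II, are:

1. a horizon-free DP that determines the achievable cost-penalty pairs up to $O(\sqrt{n\log n})$, and a controller that attains them with this accuracy (Theorem 1);
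2. a linear program for systems whose operating states are safely connected (Theorem 2);
3. a matching lower bound, including the logarithm (Theorem 3);
4. systems with $k+4$ states and two constraints, with different ambiguity sets, whose error is at least of order $n^{1-2^{-k}}$ (Theorem 4).

The main step is to show that, in expectation, only $O(\sqrt{n/\log n})$ decisions of any strategy are critical. All other decisions can be exchanged for steady operation, and conversely. Falling back to a safe strategy after a failed test is an idea from [10]. Our ledger construction is a stochastic version of the cycle decomposition used for mean-payoff games [14].

Section II gives the model, Section III the decomposition, and Section IV the examples and lower bounds. Section V concludes, and Appendix A proves Theorem 1.

## II. Model

The state space $\mathcal X$ and the action space $\mathcal U$ are finite. A pair $(x,u)$ has a cost $c(x,u)\in[0,1]$, a penalty $d(x,u)\in[0,1]$, a nominal distribution $\bar P(\cdot\,|\,x,u)$ of the next state, and an ambiguity set $\mathcal P(x,u)$ of such distributions.

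A strategy $g$ selects $U_t$ from the observed history and may use private randomness. An attack selects the distribution of $X_{t+1}$ from $\mathcal P(X_t,U_t)$ after seeing the history, including $U_t$. The agent does not see this selection. For an initial state $x$, let

$$
\mathcal J_n(g;x)=\mathbb E^g_{\bar P}\sum_{t=0}^{n-1}c(X_t,U_t),\qquad
\mathcal L_n(g;x)=\max_{\text{attacks}}\mathbb E^g\sum_{t=0}^{n-1}d(X_t,U_t).
$$

**Problem 1.** For a penalty bound of $l$ per step, determine

$$
V_n(x,nl)=\inf\{\mathcal J_n(g;x):\mathcal L_n(g;x)\le nl\}.
$$

More generally, determine the set $\mathcal A_n(x)$ of pairs $(J,L)$ for which some $g$ has $\mathcal J_n(g;x)\le J$ and $\mathcal L_n(g;x)\le L$.

**Remark 1.** The control laws in [1] are deterministic, and acquire memory through the remaining bound. We allow randomization as well, and our proofs use it. Bounded terminal costs and penalties change the totals by $O(1)$, so we omit them.

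**Assumption 1.** Each $\mathcal P(x,u)$ is compact and contains $\bar P(\cdot\,|\,x,u)$. There is $\pi\in(0,1/2]$ such that every nonzero entry of every $q\in\mathcal P(x,u)$ is at least $\pi$.

Replacing an ambiguity set by its convex hull does not change $\mathcal L_n$. Hence our results cover every polytope containing the nominal distribution: take its vertices together with that distribution. This includes interval, total-variation and Wasserstein sets. They also cover every compact set that contains the nominal distribution and whose members share its support, such as a small Kullback–Leibler or $\chi^2$ ball.

We write $\rho_{x,u}(f)=\max_{q\in\mathcal P(x,u)}\sum_zq(z)f(z)$. The letter $C$ denotes constants that depend only on the model and may change from line to line. Unmarked norms are maximum norms.

## III. Dynamic Programming Decomposition

### A. Long-run feasible bounds and exposure

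The smallest feasible bound for $t$ steps is given by the robust DP [1], [5]:

$$
R_0=0,\qquad R_t(x)=\min_u\{d(x,u)+\rho_{x,u}(R_{t-1})\}.
$$

**Lemma 1.**

(a) Let $Q$ be a stochastic matrix on at most $|\mathcal X|$ states, with nonzero entries at least $\pi$. Let $f$ take values in $[0,1]$, and let $\bar f$ be its vector of long-run averages under $Q$. Then $f-\bar f=h-Qh$ for some $h$ with $\|h\|\le C$.

(b) There are $r:\mathcal X\to[0,1]$ and a constant $C_0$ such that $\|R_t-tr\|\le C_0\sqrt t$ and $r(x)=\min_u\rho_{x,u}(r)$. Some law $\sigma:\mathcal X\to\mathcal U$ attains these minima and has nominal long-run average penalty at most $r$.

*Proof.* (a) Choose one state in each recurrent class. The hitting time $T$ of the chosen set has mean at most $|\mathcal X|\pi^{-|\mathcal X|}$. Put $h(x)=\mathbb E_x\sum_{t<T}(f-\bar f)(X_t)$. Off the chosen set, the equation follows by conditioning on one step. On the chosen set, it holds because $f-\bar f$ has expected sum zero over a return cycle.

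(b) Put $\mathcal T(a,f)(x)=\min_u\{a\,d(x,u)+\rho_{x,u}(f)\}$, and let $w_\alpha=\mathcal T(\alpha,(1-\alpha)w_\alpha)$. By discounted robust DP [5],

$$
w_\alpha=\min_\sigma\max_Q\ \alpha\sum_{t\ge0}(1-\alpha)^tQ^td_\sigma ,
$$

where $d_\sigma(x)=d(x,\sigma(x))$ and row $x$ of $Q$ ranges over $\mathcal P(x,\sigma(x))$. By (a), each discounted sum is within $C\alpha$ of the corresponding long-run average. Thus $\|w_\alpha-r\|\le C\alpha$ for some $r$.

Choose $\sigma$ optimal along a sequence $\alpha\to0$. Taking limits gives the equation for $r$. It also gives the properties of $\sigma$, since the nominal model is one of the attacks.

The remaining estimate follows the Tauberian method of [15]. Let $\alpha=1/t$, $a_j=(1-\alpha)^j$ and $k=\lceil\sqrt t\rceil$. By homogeneity, $ta_jw_\alpha=\mathcal T(a_j,ta_{j+1}w_\alpha)$. Since $\mathcal T$ is nonexpansive in each argument,

$$
\|R_t-tw_\alpha\|\le\|R_{t-k}-ta_kw_\alpha\|+\sum_{j<k}(1-a_j).
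$$

Here $1-a_j\le j/t$ and $|ta_k-(t-k)|\le k^2/(2t)$. So $e_t=\|R_t-tr\|$ satisfies $e_t\le e_{t-k}+C$. Since $\sqrt t-\sqrt{t-k}\ge1/2$, induction gives $e_t\le2C\sqrt t$. ∎

**Definition 1.** Let $S$ be the support of $\bar P(\cdot\,|\,x,u)$. The *exposure* $\theta(x,u)$ is the largest of the numbers

$$
r(z)\quad(z\in S\cup\{x\}),\qquad
\mathbb E_{Z\sim q}[r(Z)\mid Z\notin S]\quad(q\in\mathcal P(x,u),\ q(S)<1).
$$

It bounds the penalty rate that the agent must accept if it abandons normal operation just before or just after using $(x,u)$. The maximum is attained by Assumption 1.

**Definition 2.** A *mode* is a set $M=\{(x,\sigma(x)):x\in E\}$, where $E$ is a nominal recurrent class of a law $\sigma$. Let $\mu_M$ be its stationary distribution on pairs, and put

$$
c_M=c\cdot\mu_M,\qquad d_M=d\cdot\mu_M,\qquad\theta_M=\max_{(x,u)\in M}\theta(x,u).
$$

We write $x\sim_\theta y$ if $x=y$, or if $x$ and $y$ are joined by a chain of modes of exposure at most $\theta$ in which consecutive modes share a state.

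If $x\sim_\theta y$, the agent can *steer* from $x$ to $y$ using only pairs of such modes. At each state, it selects a pair with a nominal successor closer to $y$. The nominal expected duration is at most $C$.

For a vector $\nu\ge0$ on pairs, let $|\nu|$ be its total mass, and define its imbalance by

$$
(B\nu)(z)=\sum_u\nu(z,u)-\sum_{x,u}\nu(x,u)\bar P(z\,|\,x,u).
$$

**Lemma 2.**

(a) If $B\nu=0$, then $\nu$ is a nonnegative combination of vectors $\mu_M$ with $M\subseteq\operatorname{supp}\nu$.

(b) Suppose $\nu$ is supported in a set $\mathcal S$ of pairs. Its mass on pairs that belong to no mode contained in $\mathcal S$ is at most $C\|B\nu\|_1$.

*Proof.* (a) The states of positive mass are closed under the pairs in $\operatorname{supp}\nu$. Select one such pair at each of these states and take a recurrent class. This gives a mode $M$. Subtract the largest possible multiple of $\mu_M$, which shrinks the support, and repeat.

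(b) Hoffman's bound [16] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. So $\nu$ is within $C\|B\nu\|_1$ of some $\nu'\ge0$ supported in $\mathcal S$ with $B\nu'=0$. Apply (a) to $\nu'$. There are finitely many sets $\mathcal S$. ∎

### B. Horizon-free dynamic program for Problem 1

On the scale of a long mission, single transitions take no time, and time is spent in modes.

**Definition 3.** A *plan* is a finite rooted tree. Each node has a state $x$, a remaining time $s\ge0$, and a value $(J,L)$ computed from its children. There are four kinds of node.

- **Retreat.** This is a leaf, with $(J,L)=(s,\,s\,r(x))$.
- **Coin.** There are two children at $(x,s)$, and $(J,L)$ is the mean of their values.
- **Move** with action $u$. There is a child at $(z,s)$ for each $z\in\mathcal X$, and
$$
J=\sum_z\bar P(z\,|\,x,u)J_z,\qquad L=\rho_{x,u}\big((L_z)_z\big).
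$$
- **Dwell** for a time $\tau\in[0,s]$ in a mode $M$ that contains the state $x$. There is one child, at $(x,s-\tau)$, with value $(J',L')$, and
$$
J=\tau c_M+J',\qquad
L=\max\{\theta_Ms,\ \tau d_M+\theta_M(s-\tau),\ \tau d_M+L'\}.\tag{1}
$$

The three terms in (1) correspond to an attacker who strikes at the start of the dwell, strikes at its end, or keeps waiting.

Let $\mathcal K(x)$ be the closure of the set of pairs that are coordinatewise at least the value of some plan from $(x,1)$. Define

$$
v(x,l)=\inf\{J:(J,l)\in\mathcal K(x)\}.
$$

Coins make $\mathcal K(x)$ convex. By induction and Lemma 1, every node has $0\le J\le s$ and $s\,r(x)\le L\le s$. Thus $v(x,\cdot)$ is finite exactly on $[r(x),\infty)$, where it is convex and nonincreasing with values in $[0,1]$.

**Theorem 1.** Under Assumption 1, there is a constant $C$ such that, for all $x$ and all $n\ge2$, with $\varepsilon_n=C\sqrt{n\log n}$,

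$$
\mathcal A_n(x)+(\varepsilon_n,\varepsilon_n)\subseteq n\mathcal K(x),\qquad
n\mathcal K(x)+(\varepsilon_n,\varepsilon_n)\subseteq\mathcal A_n(x).\tag{2}
$$

In particular, whenever $l-r(x)\ge2\varepsilon_n/n$,

$$
|V_n(x,nl)-n\,v(x,l)|\le\Big(1+\frac2{l-r(x)}\Big)\varepsilon_n.\tag{3}
$$

*Proof.* Appendix A proves (2) by converting strategies into plans and plans into strategies. From (2),

$$
n\,v(x,l+\varepsilon_n/n)-\varepsilon_n\le V_n(x,nl)\le n\,v(x,l-\varepsilon_n/n)+\varepsilon_n .
$$

By convexity, $v(x,\cdot)$ has Lipschitz constant at most $2/(l-r(x))$ to the right of $(l+r(x))/2$. This gives (3). ∎

**Remark 2.** In (3), the robust constraint holds exactly. The controller of Appendix A never estimates the attacker's distribution. It raises an alarm only on a nominally impossible transition, or when the accumulated penalty exceeds the planned penalty by $C\sqrt{n\log n}$.

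### C. A linear program for safely connected systems

**Assumption 2.** The initial state $x_0$ belongs to a set $\mathcal X_0$ that no action leaves under $\bar P$. The function $r$ equals a constant $r_0$ on $\mathcal X_0$, and $x\sim_{r_0}y$ for all $x,y\in\mathcal X_0$.

The states outside $\mathcal X_0$ are unrestricted and may represent irreversible failures. Let $\theta_1<\dots<\theta_m$ be the exposures of the pairs in $\mathcal X_0\times\mathcal U$.

**Theorem 2.** Under Assumptions 1 and 2, $v(x_0,l)$ is the value of

$$
\begin{aligned}
\min\quad&\sum_{j=1}^mc\cdot\nu_j\\
\text{s.t.}\quad&\nu_j\ge0,\quad B\nu_j=0,\quad\sum_j|\nu_j|=1,\\
&\sum_{i<j}d\cdot\nu_i+\theta_j\sum_{i\ge j}|\nu_i|\le l,\qquad j=1,\dots,m+1.
\end{aligned}\tag{4}
$$

Here $\nu_j$ is supported on the pairs in $\mathcal X_0\times\mathcal U$ of exposure at most $\theta_j$. For $j=m+1$, the second sum is absent.

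*Proof.* Let $M_0$ be a mode in $\mathcal X_0$ of the law $\sigma$ from Lemma 1. Then $d_{M_0}\le r_0$. Also $\theta_{M_0}=r_0$, because $\rho_{x,\sigma(x)}(r)=r_0$ on $\mathcal X_0$. Hence $\theta_1=r_0$.

*From a plan to (4).* Follow a plan from $(x_0,1)$ with value $(J,L)$, using nominal probabilities. Assign a dwell to phase $j$ if $\theta_j$ is the largest exposure of a mode used so far, including the current one. Count the final retreat as a dwell in $M_0$. Let $\nu_j$ be the expected sum of $\tau\mu_M$ over phase $j$. The objective is then at most $J$.

The accumulated dwell penalty plus the $L$-value of the current node is a supermartingale. For $2\le j\le m$, stop it at the first dwell with $\theta_M\ge\theta_j$, or at the leaf if there is none. The first term in (1) gives constraint $j$ with $l=L$. Stopping at the leaf gives constraint $m+1$, and constraint $1$ is $r_0\le L$. The set of objective-bound pairs feasible for (4) is closed, so the value of (4) is at most $v(x_0,l)$.

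*From (4) to a plan.* First, $\mathcal K(x)$ is the same for all $x\in\mathcal X_0$. Indeed, take a plan from $(y,1)$ with value $(J,L)$. From $x$, steer to $y$ for at most $N$ moves of exposure $r_0$. Follow the plan on arrival, and retreat on leaving the nominal support or after $N$ unsuccessful moves. Since $L\ge r_0$, backward induction and Definition 1 bound the new penalty by $L$. The new cost tends to $J$ as $N\to\infty$.

Consequently, the value of any finite schedule of dwells in $\mathcal X_0$, of total duration $1$, belongs to $\mathcal K(x_0)$. Let $D(t)$ be its accumulated penalty at time $t$. By (1), its $L$-value is the maximum of $D(t)+\theta_M(1-t)$ over the endpoints of its dwells.

Given a feasible solution of (4), decompose each $\nu_j$ by Lemma 2. Run the phases in increasing order, dividing each into $N$ identical rounds through its modes. In phase $j$, the function $D(t)+\theta_j(1-t)$ is within $O(1/N)$ of the affine function with the same endpoint values. Constraints $j$ and $j+1$ bound those values by $l$. Let $N\to\infty$. ∎

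**Remark 3.** In (4), the controller admits more exposed actions as the remaining time shrinks. The ambiguity sets enter only through the exposures. In particular, if no attack leaves the nominal supports, then $m=1$, and (4) is the nominal constrained MDP with the added requirement $l\ge r_0$. In that case, the size of the ambiguity sets, proposed in [1] as a way to adjust conservativeness, affects the long-run problem only through feasibility.

## IV. Numerical Example and Lower Bounds

### A. An optimal schedule

Consider one operating state with no penalty and three actions, all of which nominally preserve that state.

- The guarded action costs $1$ and cannot be attacked.
- The medium action costs $1/4$. An attack can cause, with a fixed positive probability, an absorbing failure with penalty $1/2$ per step.
- The fast action costs $0$. An attack can similarly cause an absorbing failure with penalty $1$ per step.

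The exposures are $0$, $1/2$ and $1$. With $T_j=|\nu_j|$, program (4) minimizes $T_1+T_2/4$ subject to $T_2+T_3\le2l$ and $T_3\le l$. For $0\le l\le1/2$, the solution is

$$
(T_1,T_2,T_3)=(1-2l,\ l,\ l),\qquad v=1-\tfrac74l .
$$

A fixed lottery over stationary laws has long-run cost at least $1-\frac32l$, since it does no better than a mixture of $(1,0)$, $(\frac14,\frac12)$ and $(0,1)$. At $l=1/2$, scheduling halves the cost, from $1/4$ to $1/8$.

### B. The logarithm is necessary

**Theorem 3.** There is a system with four states and two actions that satisfies Assumption 1 and has a state $o$ with $r(o)=1/4$, such that for some $\gamma>0$ and all large $n$,

$$
V_n(o,nl)\ge n\,v(o,l)+\gamma\sqrt{n\log n}\qquad\text{for every }l\in(1/4,3/4).
$$

*Proof.* The states are $o,y,0,1$ and the actions are $a,b$.

- State $o$ has no cost or penalty. It leads to $y$ or $0$ with equal probabilities, and cannot be attacked.
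- State $y$ is absorbing. There $(c,d)=(0,1)$ under $a$ and $(c,d)=(1,0)$ under $b$.
- The set $\{0,1\}$ is closed, and the penalty equals the state. Nominally the next state is a fair bit. Action $b$ costs $1$ and cannot be attacked. Action $a$ costs $0$, but an attack can raise the probability of state $1$ to $3/4$.

Thus $r(y)=0$, $r(0)=r(1)=1/2$ and $r(o)=1/4$. Dwelling with $a$ in $\{0,1\}$ has value $(0,1/2)$. At $y$, every value $(1-t,t)$ with $t\in[0,1]$ is available. Hence $v(o,l)\le3/4-l$.

Fix a strategy and condition on entering $\{0,1\}$. Let $N$ be the number of uses of $b$, and let $\mathbb P$ be the nominal law. The cost on this branch is $\mathbb E_{\mathbb P}N$. Let $\mathbb Q$ be the law under the randomized attack that gives state $1$ probability $1/2+\delta$ after $a$, where $\delta=\frac14\sqrt{(\log n)/n}$. Its expected penalty is at least

$$
n/2+\delta\,\mathbb E_{\mathbb Q}(n-N)-C.
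$$

Suppose $\mathbb E_{\mathbb P}N\le n^{2/3}$. Then $\mathbb P(N\ge n/2)\le2n^{-1/3}$. Also

$$
\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2\le(1+4\delta^2)^n\le n^{1/4}.
$$

By the Cauchy–Schwarz inequality, $\mathbb Q(N\ge n/2)\le\sqrt2\,n^{-1/24}$. So $\mathbb E_{\mathbb Q}(n-N)\ge n/4$ for large $n$.

In either case, cost plus worst-case penalty on this branch is at least $n/2+\min\{n^{2/3},\delta n/4\}-C$. On the branch through $y$, the sum is $n-1$. Therefore $\mathcal J_n+\mathcal L_n\ge3n/4+\gamma\sqrt{n\log n}$ for every strategy, which proves the claim. ∎

### C. Two constraints

We now allow two worst-case penalties $\mathcal L^1_n$ and $\mathcal L^2_n$, each with its own ambiguity sets. The ladder below is modeled on the Purgatory game of [17].

**Theorem 4.** For every $k\ge1$, there is a system with $k+4$ states, whose two families of ambiguity sets satisfy Assumption 1 with the same $\bar P$, such that $S_n=\frac1n\min_g(\mathcal L^1_n+\mathcal L^2_n)$ satisfies

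$$
S_n\to1,\qquad1-S_n\ge\tfrac12n^{-2^{-k}}.
$$

*Proof.* Rung $0$ consists of two states $a,b$, and the system starts at $a$. Rungs $1,\dots,k$ are single states. Below rung $k$, actions have no effect. Attackers $1$ and $2$ assign to (next rung, $a$, $b$) the probabilities

$$
(\delta,\tfrac12,\tfrac12-\delta)\qquad\text{and}\qquad(\delta,\tfrac12-\delta,\tfrac12),
$$

respectively, with $\delta\in\{0,1/2\}$. Randomization gives every $\delta\in[0,1/2]$, and the nominal model is $\delta=0$. At rung $k$, the agent selects one of two absorbing states. Penalty $i$ equals $1$ in the $i$th absorbing state and $0$ elsewhere.

Let $h$ range over the paths that end on first reaching rung $k$, at time $|h|$. The minimax theorem for finite games gives

$$
S_n=\max_{\mathbb Q_1,\mathbb Q_2}\sum_h\Big(1-\frac{|h|+1}n\Big)^+\min\{\mathbb Q_1(h),\mathbb Q_2(h)\},\tag{5}
$$

where $\mathbb Q_i$ ranges over the path laws of attacker $i$.

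*Upper bound.* Put $e_0=0$ and $e_j=n^{-2^{-j}}$ for $j\ge1$. Let $F=1+e_j$ on rung $j$. Suppose the attackers use $q_1,q_2$ on rung $j<k$, with mean parameter $\bar\delta$. By concavity,

$$
\sum_z\sqrt{q_1(z)q_2(z)}\,F(z)\le\bar\delta(1+e_{j+1})+\sqrt{1-2\bar\delta}
\le1+\bar\delta e_{j+1}-\frac{\bar\delta^2}2\le1+\frac{e_{j+1}^2}2 .
$$

After multiplication by $1-1/n$, this is at most $1+e_j$. Iterating gives

$$
(1+e_k)\sum_h(1-1/n)^{|h|}\sqrt{\mathbb Q_1(h)\mathbb Q_2(h)}\le1.
$$

The sum here dominates the sum in (5). So $S_n\le1/(1+e_k)\le1-e_k/2$.

*Limit.* Fix $\eta\in(0,1/2)$. Let both attackers use $\delta_j=\eta\prod_{j<i<k}\delta_i$ on rung $j$. Rung $k$ is then reached almost surely. The sum $H=\sum_h\sqrt{\mathbb Q_1(h)\mathbb Q_2(h)}$ is the probability of reaching rung $k$ in a chain that is killed on rung $j$ with probability

$$
1-\delta_j-\sqrt{1-2\delta_j}\le2\delta_j^2 .
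$$

An excursion from rung $0$ succeeds with probability $\prod_i\delta_i$. It is killed with probability at most $\sum_j2\delta_j^2\prod_{i<j}\delta_i=2k\eta\prod_i\delta_i$. Hence $H\ge1/(1+2k\eta)$. Total variation distance is at most $\sqrt{1-H^2}$, so (5) gives $\liminf S_n\ge1-\sqrt{1-H^2}$. Let $\eta\to0$. ∎

## V. Conclusion

Under Assumption 1, a long mission with one robust constraint is described by a horizon-free DP, with an error whose worst-case order is exactly $\sqrt{n\log n}$. For safely connected systems, a linear program gives an asymptotically optimal schedule. The constant in Theorem 1 can be exponential in the size of the system, and we do not claim an efficient algorithm for the general DP. We leave open the rate for deterministic strategies, and the rate for several constraints that share one family of ambiguity sets.

## References

[1] N. Venkatesh, A. Dave, I. Faros, and A. A. Malikopoulos, "Stochastic control with distributionally robust constraints for cyber-physical systems vulnerable to attacks," arXiv:2311.03666, 2023.

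[2] R. C. Chen and G. L. Blankenship, "Dynamic programming equations for discounted constrained stochastic control," *IEEE Trans. Automatic Control*, vol. 49, 2004.

[3] A. Hordijk and L. C. M. Kallenberg, "Constrained undiscounted stochastic dynamic programming," *Math. Oper. Res.*, vol. 9, 1984.

[4] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[5] G. N. Iyengar, "Robust dynamic programming," *Math. Oper. Res.*, vol. 30, 2005.

[6] J. Grand-Clément, M. Petrik, and N. Vieille, "Beyond discounted returns: Robust Markov decision processes with average and Blackwell optimality," arXiv:2312.03618, 2023.

[7] Y. Wang and G. Atia, "Vector Bellman theory for multichain robust average-reward Markov decision processes," arXiv:2609.28792, 2026.

[8] S. Ganguly and A. Ghosh, "Provably efficient sample complexity for robust constrained MDP," arXiv:2511.07486, 2025.

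[9] T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu, and C. Szepesvári, "Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions," arXiv:2604.21177, 2026.

[10] V. Bruyère, E. Filiot, M. Randour, and J.-F. Raskin, "Meet your expectations with guarantees: Beyond worst-case synthesis in quantitative games," *Information and Computation*, vol. 254, 2017.

[11] J.-F. Raskin and O. Sankur, "Multiple-environment Markov decision processes," arXiv:1405.4733, 2014.

[12] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[13] B. Ziliotto, "Mertens conjectures in absorbing games with incomplete information," arXiv:2106.09405, 2021.

[14] U. Zwick and M. Paterson, "The complexity of mean payoff games on graphs," *Theoretical Computer Science*, vol. 158, 1996.

[15] B. Ziliotto, "A Tauberian theorem for nonexpansive operators and applications to zero-sum stochastic games," arXiv:1501.06525, 2015.

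[16] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[17] K. A. Hansen, M. Koucký, and P. B. Miltersen, "Winning concurrent reachability games requires doubly-exponential patience," in *Proc. LICS*, 2009.

## Appendix A - Proof of Theorem 1

Put $\kappa=\lceil\sqrt{n\log n}\rceil$. We may assume that $n$ is large, because $\mathcal A_n(x)$ and $n\mathcal K(x)$ are upward closed subsets of $\mathbb R_+^2$ that contain $(n,n)$. We use two tail bounds.

- **(F1)** Suppose a count grows by unit increments, and its conditional expected remainder is always at most $Cn/\kappa$. Then it is at most $C'\kappa$ with probability at least $1-1/n$. To see this, apply Markov's inequality successively $\lceil\log_2n\rceil$ times, and use $(n/\kappa)\log n\le\kappa$.
- **(F2)** A martingale that starts at zero and has at most $n$ steps of bounded size stays within $C\kappa$ with probability at least $1-1/n$. This is the maximal Azuma inequality.

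### 1) There are few critical decisions

The following structure includes both strategies and plans. A *budget tree* is a finite rooted tree with labels $(x,s,L)\in\mathcal X\times[0,n]^2$ and nominal probabilities on the children of each node, subject to three conditions.

- **(T1)** Positive probabilities are at least $\pi$. The label $s$ does not increase along edges. The label $L$ is at least the nominal mean of the children's $L$-labels.
- **(T2)** Every node has $L\ge s\,r(x)-C_0\sqrt n$.
- **(T3)** The state changes only at move nodes. A move with action $u$ has one child for each state $z$, with probability $\bar P(z\,|\,x,u)$ and time label at least $s-1$. It satisfies $L\ge\rho_{x,u}((L_z)_z)$.

Let $\Theta$ consist of $0$ and all exposures. A threshold $\theta\in\Theta$ is *open* at a node if $\theta s-L\le\kappa$, and *closed* if $\theta s-L>2\kappa$. Otherwise it keeps its status from the parent, or is closed if the node is the root. The *level* $\vartheta$ of a node is its largest open threshold. Thus

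$$
\vartheta s\le L+2\kappa,\qquad\theta s>L+\kappa\ \text{ for all }\theta\in\Theta\text{ with }\theta>\vartheta.\tag{6}
$$

A node is *critical* if at least one of the following holds:

- **(a)** a child of positive nominal probability has a different level;
- **(b)** it is a move with $\theta(x,u)>\vartheta$;
- **(c)** it is a move with $\theta(x,u)\le\vartheta$, and $(x,u)$ belongs to no mode of exposure at most $\vartheta$.

**Lemma 3.** From any node of a budget tree, the expected number of critical nodes on the nominal path is at most $Cn/\kappa$, whatever the depth of the tree.

*Proof.* Fix $\theta\in\Theta$ and let $Y_i=\theta s_i-L_i$ along the path, with natural filtration $(\mathcal F_i)$. By (T1),

$$
\mathbb E[Y_{i+1}-Y_i\mid\mathcal F_i]\ge-\mathbb E[s_i-s_{i+1}\mid\mathcal F_i],\qquad\sum_i(s_i-s_{i+1})\le n.\tag{7}
$$

*Type (a).* We use Doob's upcrossing argument. By Jensen's inequality, $Z_i=(Y_i-\kappa)^+$ also satisfies (7). Mark the steps from each time at which $Y\le\kappa$ until the next time at which $Y>2\kappa$. Let $N$ be the number of completed passages.

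The marked increments of $Z$ sum to at least $\kappa N$. The unmarked increments have expected sum at least $-n$. All increments together sum to at most $n$. Hence $\mathbb EN\le2n/\kappa$.

The status of $\theta$ changes at most $2N+2$ times. Each node of type (a) changes some status with probability at least $\pi$. Summing over $\Theta$ gives the bound.

*Type (b).* Consider such a node with $\theta(x,u)=\theta$. By (6), $Y>\kappa$. Put $e=C_0\sqrt n+1$, which is $o(\kappa)$. Every child has $L_z\ge s\,r(z)-e$. Let $\omega$ be the largest value of $|L_z-L|$ over the nominal successors $z$. Definition 1 gives three cases.

- The case $\theta=r(x)$ is impossible, because (T2) would give $Y\le e$.
- If $\theta=r(z)$ for a nominal successor $z$, then $\omega\ge Y-e$.
- Otherwise, some $q\in\mathcal P(x,u)$ has mass at least $\pi$ outside the nominal support, and the conditional mean of $r$ there is $\theta$. Then (T3) gives
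$$
0\ge\sum_zq(z)(L_z-L)\ge-\omega+\pi(Y-e).
$$

So, with nominal probability at least $\pi$, the next step changes $Y$ by at least $\pi(Y-e)-1\ge\pi Y/2$ in absolute value.

Define

$$
f(y)=y-\frac\kappa2-\frac\kappa2\log\frac{2y}\kappa\quad(y\ge\kappa/2),\qquad f(y)=0\quad(y<\kappa/2).
$$

This function is convex, with $0\le f'\le1$. Let

$$
G_i=f(Y_{i+1})-f(Y_i)-f'(Y_i)(Y_{i+1}-Y_i)\ge0 .
$$

Telescoping and (7) give $\mathbb E\sum_iG_i\le2n$.

If $Y_i>\kappa$ and $Y_{i+1}=(1+t)Y_i$ with $t=\pm\pi/2$, then $G_i=\frac\kappa2(t-\log(1+t))$. By convexity, a larger change in either direction does not decrease $G_i$. So each node of type (b) with exposure $\theta$ contributes at least $\kappa/C$ in conditional expectation. Summing over $\Theta$ gives the bound.

*Type (c).* Fix a level $\vartheta$. A *$\vartheta$-move* is a move at level $\vartheta$ whose exposure is at most $\vartheta$. Let $\nu_\vartheta$ count the pairs used by the $\vartheta$-moves so far, and let $\mathbf 1_x$ be the unit vector at $x$. Summing over those moves,

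$$
B\nu_\vartheta=\sum_i(\mathbf 1_{x_i}-\mathbf 1_{x_{i+1}})+\sum_i\big(\mathbf 1_{x_{i+1}}-\bar P(\cdot\,|\,x_i,u_i)\big).\tag{8}
$$

The second sum is a martingale. The first telescopes between consecutive $\vartheta$-moves unless another move intervenes, which requires a node of type (a) or (b). Its $\ell_1$-norm is therefore at most $2(1+N_{ab})$, where $N_{ab}$ counts the nodes of those two types.

At the end of the path, this gives $\|B\,\mathbb E\nu_\vartheta\|_1\le Cn/\kappa$. Apply Lemma 2(b) to $\mathbb E\nu_\vartheta$, with $\mathcal S$ the pairs of exposure at most $\vartheta$, and sum over the levels. ∎

### 2) From a strategy to a plan

Fix a strategy $g$ for $n$ steps. By Kuhn's theorem, we may describe it by action probabilities conditional on the observed history. By continuity, we may take these probabilities to be dyadic, changing $\mathcal J_n$ and $\mathcal L_n$ by at most $1$. Then $g$ is a finite tree of fair coins and moves.

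Label each node with its state, its number $s$ of remaining steps, and its worst-case remaining penalty $L$. Thus $L=0$ at leaves, $L$ is the mean of the children's labels at coins, and

$$
L=d(x,u)+\rho_{x,u}((L_z)_z)
$$

at moves. The root label is $\mathcal L_n(g;x)$. Every node has $L\ge R_s(x)$, so this is a budget tree by Lemma 1.

**Construction.** Copy the tree, starting with remaining time $n$. Along each path, keep a ledger $\beta_\vartheta\ge0$ on pairs for each level, and one extra ledger. All ledgers start empty.

- At a move of type (b), add one unit at $(x,u)$ to the extra ledger.
- At a $\vartheta$-move, add one unit at $(x,u)$ to $\beta_\vartheta$. While the support of $\beta_\vartheta$ contains a mode $M$, subtract the largest possible multiple $\tau\mu_M$, and insert a dwell $(M,\tau)$ before the move.

Each subtraction shrinks the support, so the loop ends. Before the addition, the support contained no mode. Every inserted mode therefore contains the current pair $(x,u)$, so the dwell is allowed at $x$. It also has $\theta_M\le\vartheta$.

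Let $\beta$ be the sum of all ledgers. On arrival at a node, the remaining time of the plan is $s+|\beta|$. At that moment $\beta_\vartheta$ contains no mode, and $B\beta_\vartheta=B\nu_\vartheta$. Lemma 2(b) gives $|\beta_\vartheta|\le C\|B\nu_\vartheta\|_1$.

Combine (8), Lemma 3, (F1) and (F2). There is a constant $C_1$ such that $|\beta|\le C_1\kappa$ along the whole nominal path with probability at least $1-C/n$. On each path, put a retreat at the first node reached with $|\beta|>C_1\kappa$, or at the original leaf if there is none. This defines a plan. Write $(\hat J,\hat L)$ for its values.

**Cost.** Every dwell is taken from a ledger. So the accumulated dwell cost is at most the accumulated cost of $g$. The retreat costs at most $C_1\kappa$, except on an event of probability at most $C/n$, where it costs at most $n$. Hence $\hat J\le\mathcal J_n(g;x)+C\kappa$ at the root.

**Penalty.** We show by backward induction that, for a large constant $C_2$,

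$$
\hat L\le L+d\cdot\beta+C_2\kappa\tag{9}
$$

on arrival at each copied node. At a retreat, this follows from (T2) and $|\beta|\le C_1\kappa+1$. Coins preserve it.

At a move, all children have the same ledgers. So the copied move satisfies

$$
\hat L\le\rho_{x,u}((L_z)_z)+d\cdot\beta'+C_2\kappa,\tag{10}
$$

where $\beta'$ is the current sum of the ledgers. We carry (10) backward through the inserted dwells.

Undoing a dwell adds $\tau d_M$ to $d\cdot\beta'$, which accounts for the third term in (1). Each dwell has $\tau\le C_1\kappa+1$ and starts with remaining time at most $s+C_1\kappa$. By (6), the first two terms in (1) are at most

$$
\vartheta s+2C_1\kappa+1\le L+2\kappa+2C_1\kappa+1.
$$

The right side of (10) is at least $L-1+C_2\kappa$, so it exceeds both terms when $C_2$ is large. Finally, undoing the addition of $(x,u)$ turns (10) into (9).

At the root, $\beta=0$. This proves the first inclusion in (2).

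### 3) From a plan to a strategy

Plan values scale linearly with time. It suffices to implement a plan from $(x,n)$, with root value $(J_0,L_0)$, with error at most $C\kappa$ in each coordinate. Taking the closure adds at most $1$ to the error.

Split the dwells so that each has $\tau\le1$. This preserves the values, because $td_M+\theta_M(s-t)$ is affine in $t$. The plan is a budget tree. At a dwell we have $\theta_Ms\le L$, so $\theta_M\le\vartheta$.

The plan may have far more than $n$ moves on a path. The controller therefore executes only the critical moves and simulates the others.

**Construction.** The controller keeps a pointer to a node, with labels $(\hat x,s,L)$ and level $\vartheta$. It also keeps a debt for each mode, initially zero. At an inner node, it takes the following steps.

1. If the node is a dwell $(M,\tau)$, add $\tau$ to the debt of $M$. If that debt is now at least $\kappa$, steer to $\hat x$, run $M$ for $\kappa$ steps, and subtract $\kappa$ from the debt.
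2. If the node is critical, steer to $\hat x$.
3. If the node is a critical move, apply its action and advance the pointer to the child given by the observed next state. Otherwise, privately sample a child with the nominal probabilities and advance the pointer without taking a physical step.

Steering uses modes of exposure at most $\vartheta$.

Let $D$ be the physical penalty incurred so far. Let $\hat D$ be the sum of $\tau d_M$ over the dwells that the pointer has left. The procedure stops as soon as one of the following occurs:

- the pointer reaches a leaf;
- a physical transition has nominal probability zero;
- $D>\hat D+C_3\kappa$, where $C_3$ is chosen below;
- $n$ physical steps have elapsed.

After a critical move, these conditions are checked once the pointer has advanced. If the procedure stops at physical time $t<n$, the controller switches to a minimax strategy attaining $R_{n-t}$.

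**Invariant.** The physical state $X$ satisfies $X\sim_\vartheta\hat x$, except possibly just after a steering or mode-running step that leaves the nominal support. Indeed, steering and running preserve the equivalence class on the nominal support. After a critical node, $X=\hat x$. At a noncritical node, the level does not change, and any move stays in a mode of exposure at most $\vartheta$. In particular, every requested steering operation is well defined.

Each debt is at most $\kappa+1$, and there are finitely many modes. Hence, at all times,

$$
n-t\le s+C\kappa.\tag{11}
$$

**Cost.** Consider nominal operation, and temporarily run the procedure until the pointer reaches a leaf, ignoring the other stopping conditions. The pointer follows the nominal law of the plan.

There are at most $n/\kappa$ batches of mode-running steps. Each steering operation has expected duration at most $C$. By Lemma 3, the conditional expected remaining number of steering steps and critical moves is always at most $Cn/\kappa$. By (F1), their total is at most $C\kappa$ with probability at least $1-1/n$.

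There are at most $n$ mode-running steps. By Lemma 1(a), the partial sums of $d-d_M$ over these steps equal a martingale with bounded increments, plus an error of at most $C$ per batch. The same holds for $c-c_M$. By (F2), all these partial sums are at most $C\kappa$ with probability at least $1-2/n$.

On the intersection of these events, $D\le\hat D+C\kappa$ throughout, with a constant independent of $C_3$. Choose $C_3$ larger than this constant, so that no alarm occurs. The physical cost up to the leaf is then at most the accumulated dwell cost plus $C\kappa$. By (11), the cost after the leaf is at most $s+C\kappa$.

The accumulated dwell cost plus the leaf's value of $s$ has mean $J_0$. Ending at time $n$ can only reduce the cost, and the exceptional event contributes at most $3$. Thus

$$
\mathcal J_n\le J_0+C\kappa.
$$

**Penalty.** Fix any attack. Use the filtration generated by all physical steps and private samples, in the order in which they occur. The process $\hat D+L$ is a supermartingale:

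- Steering and running leave it unchanged, and coins preserve its mean.
- Advancing past a dwell cannot increase it, by (1).
- At a move, the child is drawn from a distribution in $\mathcal P(\hat x,u)$. For a simulated move, this holds because the ambiguity set contains the nominal distribution.

The procedure has bounded length, so $\mathbb E[\hat D+L]\le L_0$ when it stops. At that moment, $D\le\hat D+C_3\kappa+1$. By Lemma 1(b) and (11), the conditional expected penalty afterward is at most

$$
R_{n-t}(X_t)\le s\,r(X_t)+C\kappa.
$$

It remains to bound $\mathbb E[s\,r(X_t)]$.

Suppose first that the procedure stops because a steering or running step leaves the nominal support. Conditional on the past and on this departure, the mean of $r(X_t)$ is at most the exposure of the pair used, and hence at most $\vartheta$.

In every other case, the invariant holds. If $X_t=\hat x$, then $s\,r(X_t)\le L$. Otherwise $X_t$ belongs to a mode of exposure at most $\vartheta$, so $r(X_t)\le\vartheta$.

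Together with (6), these cases give $\mathbb E[s\,r(X_t)]\le\mathbb EL+2\kappa$. The total expected penalty is therefore at most

$$
\mathbb E[\hat D+L]+C\kappa\le L_0+C\kappa.
$$

The attack was arbitrary, so $\mathcal L_n\le L_0+C\kappa$. This proves the second inclusion in (2). ∎
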